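\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newcommand{\dm}{d_{\min}}
\newcommand{\dM}{d_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{\bf One eigenvector too many: lower bounds for the improved spectral clustering method under the degree-corrected stochastic blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The improved spectral clustering method (ISC) of Qing and Wang finds $K$ communities from $K+1$ eigenvalue-weighted eigenvectors of a regularized Laplacian. We show that, with k-means solved exactly, the extra eigenvector can cube the degree needed for consistency. For every $\log n\ll d\le n^{1/4}$ we construct a degree-corrected blockmodel with two balanced communities, contrast $\eps$ and average degree of order $d$. With two eigenvectors the algorithm is consistent once $d\eps^2\to\infty$. With three it is consistent when $d\eps^6\to\infty$, and its error rate tends to $1/2$ when $d\eps^6\to0$. A new upper bound shows that the cube is the worst case under the degree moment conditions that this example satisfies. We also locate the threshold of ISC within a factor $\log n$ in symmetric two-community models, for every degree sequence whose minimum is at least $\sqrt n\log^2n$ and is of the same order as a fixed fraction of the degrees, and whose maximum exceeds the size-biased mean by a factor much larger than $\log^4n$.
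\end{abstract}

\textbf{keyword:} Community detection; spectral clustering; lower bounds; overspecified dimension; degree-corrected stochastic blockmodel; regularized Laplacian matrix

\section{Introduction}
The degree-corrected stochastic blockmodel (DCSBM) of \cite{DCSBM} is the usual testing ground for community detection when degrees are uneven. Its mean matrix has rank at most $K$, the number of communities, and the classical spectral methods accordingly use $K$ eigenvectors \citep{RSC,SCORE,LR}. \cite{SCOREp} observed that the next eigenvector is informative in two college networks. Their method SCORE+ includes it when the network has \emph{weak signal}, meaning that the $(K+1)$-th eigenvalue is within ten percent of the $K$-th. The ISC method of \cite{ISC} always includes it. ISC weights each eigenvector by its eigenvalue, and regularizes the Laplacian by a multiple of the midrange of the degrees. Qing and Wang bound its error under DCSBM, and they ask whether the midrange is the best choice.

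Existing theory suggests that a spare eigenvector is cheap. \cite{Fishkind} prove consistency of adjacency spectral clustering given only an upper bound on the rank. \cite{TL} show, for weighted networks with homogeneous noise, that an overspecified embedding remains consistent, possibly at a slower rate. \cite{Li} derive model-free error bounds that are smaller for ISC than for the $K$-eigenvector method of \cite{RSC} with the same regularizer. Work on the choice of regularizer \citep{JY,DCT,KW} concerns the informative eigenvectors. The closest negative results we know are the exact error exponent of \cite{Zhang}, for blockmodels without degree correction, and the inconsistency example of \cite{Bhaskara}, for normalized spectral bisection in a semirandom model. Neither concerns an extra eigenvector.

In this paper we determine how far the guarantee for ISC can be improved. Theorem \ref{upper} sharpens it for balanced models with a fixed $K$, bounded affinities and minimum degree much larger than $\log n$. The new bound is the minimum of two terms, and we show that each gives the right threshold for consistency in a family of two-community models. Theorem \ref{cube} treats a sparse family, in which the extra eigenvector raises the required degree from $\eps^{-2}$ to $\eps^{-6}$. In between, it turns a vanishing error rate into that of a random guess. Theorem \ref{dense} treats a broad class of denser degree sequences, up to a logarithmic factor. In both families, regularizing by the average degree removes the loss.

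Section \ref{motivation} explains the mechanism. Section \ref{setup} defines the models and the algorithm. Section \ref{theory} states the results, Section \ref{examples} applies them to two degree sequences, and Section \ref{discussion} lists what remains open. All proofs are in the Appendix.

\section{Motivation}\label{motivation}
In the population version of ISC the extra eigenvector has weight zero. In the sample it has a small weight, but it concentrates on the hubs and their neighbors. Row normalization then magnifies it at neighbors of low degree.

The following heuristic count predicts the size of the effect. Let most nodes have degree $d$. Let the hubs have $\kappa$ times the mean degree of the endpoint of a random edge, and let them hold a fraction $\kappa^{-2}$ of all endpoints. This is too little to disturb the informative eigenvectors. A fraction $d/\kappa^2$ of the nodes is adjacent to a hub. The extra eigenvector turns each of their rows by a squared angle of order $\min(\kappa^3/d^2,1)$. Splitting off such nodes therefore lowers the k-means cost by about $\min(\kappa/d,\,d/\kappa^2)$ per node, which is $d^{-1/3}$ at $\kappa=d^{2/3}$. The true partition lowers it by about $\eps^2$. Table \ref{summary} shows what we prove for this construction.

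\begin{table}[h]
\centering
\caption{The three-level model of Definition \ref{three}; see Theorem \ref{cube}.}\label{summary}
\begin{tabular}{llll}
\toprule
Eigenvectors&Regularizer&Error $\to0$ if&Error $\to1/2$ if\\
\midrule
$K$&midrange&$d\eps^2\to\infty$&\\
$K+1$&average degree&$d\eps^2\to\infty$&\\
$K+1$ (ISC)&midrange&$d\eps^6\to\infty$&$d\eps^6\to0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setup and the ISC algorithm}\label{setup}
We write $x'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $x^*=x/\|x\|$, with $0^*=0$. For a matrix $Z$, $Z_i$ is the $i$-th row and $Z_{RQ}$ is the submatrix with rows in $R$ and columns in $Q$. All limits are as $n\to\infty$, and ``whp'' means with probability tending to one.

\subsection{The degree-corrected stochastic block model}
The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $\Omega_{ij}=\theta_i\theta_jP_{g_ig_j}\in[0,1]$, where $g_i\in\{1,\dots,K\}$ is the label of node $i$. The same formula defines $\Omega_{ii}\in[0,1]$. Put
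\[
d_i=\sum_j\Omega_{ij},\quad V=\sum_id_i,\quad \pi_i=d_i/V,\quad \bar d=V/n,\quad \tilde d=\sum_i\pi_id_i .
\]
The extremes of the $d_i$ are $\dm$ and $\dM$, and observed degrees carry a hat. There is a symmetric $K\times K$ affinity matrix $B$ with $\Omega_{ij}=d_id_jB_{g_ig_j}/V$.

\begin{defin}
In the \emph{symmetric model}, the nodes come in pairs with equal $d_i$ and opposite signs $\sigma_i\in\{\pm1\}$, and
\[
\Omega_{ij}=\frac{d_id_j}{V}(1+\eps\sigma_i\sigma_j),\qquad 0<\eps\le1/2,\qquad \dM^2\le V/4 .
\]
The two communities are given by the signs.
\end{defin}

\begin{defin}\label{three}
Let $d/\log n\to\infty$ and $d\le n^{1/4}$. Put $m=d^{2/3}$ and $D=\sqrt{nd}/2$. The \emph{three-level model} is the symmetric model with $h=2\lceil D/m^2\rceil$ \emph{hubs} of degree $D$, with $2\lceil mD\rceil$ \emph{core} nodes of degree $D/m$, and with all other nodes, the \emph{fringe}, of degree $d$.
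\end{defin}
In this model the fringe has $n-o(n)$ nodes, and
\begin{equation}\label{sums}
V\sim6D^2,\quad \bar d\sim\tfrac32d,\quad \sum_id_i^2\sim\frac{2D^3}{m},\quad \sum_id_i^3\sim\frac{4D^4}{m^2},\quad h\ge n^{7/24}.
\end{equation}

\subsection{The algorithm: ISC}
The input is $A$, $K$, a regularizer $\hat\tau>0$ and a fixed dimension $r\ge K$.

\textbf{Step 1}: Form $L$ with $L_{ij}=A_{ij}(\hat d_i+\hat\tau)^{-1/2}(\hat d_j+\hat\tau)^{-1/2}$.

\textbf{Step 2}: Take its $r$ eigenvalues $\hat\lambda_1,\dots,\hat\lambda_r$ of largest magnitude, with orthonormal eigenvectors $\hat U=[\hat\eta_1,\dots,\hat\eta_r]$. Set $\hat X=\hat U\diag(\hat\lambda_1,\dots,\hat\lambda_r)$.

\textbf{Step 3}: Normalize the rows of $\hat X$ to obtain $\hat X^*$.

\textbf{Step 4}: Return a partition of the rows of $\hat X^*$ into $K$ clusters that globally minimizes the k-means cost.

\smallskip
ISC is the case $r=K+1$ and $\hat\tau=\hat\tau_\delta:=\delta(\hat d_{\max}+\hat d_{\min})/2$, with default $\delta=0.1$. The error rate $\Err(r,\hat\tau)$ is the fraction of misclassified nodes, minimized over relabelings. The method is \emph{consistent} if this tends to zero in probability. Our results hold however ties are broken.

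\section{Theoretical Results}\label{theory}
\subsection{Population analysis}
Fix a deterministic reference value $\tau$ for the regularizer, and define
\[
\lambda=\sum_j\frac{\pi_jd_j}{d_j+\tau},\qquad w_j=\frac{d_j}{\lambda(d_j+\tau)},\qquad p_j=\sqrt{\pi_jw_j}.
\]
Then $\|p\|=1$. Our bounds depend on the weights $w_j$ through
\[
\kappa=\max_jw_j,\qquad \mu=\sum_j\pi_jw_j^2,\qquad \gamma=\frac1{\lambda\tau},\qquad \nu=\sqrt{\kappa\gamma}.
\]
Throughout we assume, for a fixed $\beta\ge2$, that
\begin{itemize}
\item[(a)] $\dm/\log n\to\infty$ and $\tau\ge\bar d/\beta$;
\item[(b)] all entries of $B$ lie in $[1/\beta,\beta]$;
\item[(c)] each community $k$ has at least $n/\beta$ nodes, and $\sum_{g_i=k}p_i^2\ge1/\beta$.
\end{itemize}
Conditions (b) and (c) are automatic in the symmetric model. Positive constants $c,C$ depend only on $\beta$ and $r$, and may change from line to line.

Call $\hat\tau$ \emph{admissible} if, for some $s>0$, the diagonal matrix $J$ with
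\[
J_{jj}=\{s(d_j+\tau)/(\hat d_j+\hat\tau)\}^{1/2}
\]
has its diagonal in $[1/\beta,\beta]$. By Bernstein's inequality, whp
\begin{equation}\label{degrees}
|\hat d_j-d_j|\le C\sqrt{d_j\log n}\le d_j/2\quad\text{for all }j,
\end{equation}
and we always work on this event. Two choices of $\tau$ matter.

\emph{Midrange.} Take $\tau=\dM$. Given $\delta_0>0$, all $\hat\tau_\delta$ with $\delta\ge\delta_0$ are admissible for a suitable $\beta$. Here $w_j\asymp d_j/\tilde d$, so
\begin{equation}\label{mid}
\kappa\asymp\frac{\dM}{\tilde d},\qquad \mu\asymp\frac{V\sum_id_i^3}{(\sum_id_i^2)^2},\qquad \gamma\asymp\frac1{\tilde d},\qquad \nu^2\asymp\frac{\dM}{\tilde d^{\,2}} .
\end{equation}
In the three-level model, $\kappa\asymp m$, $\mu\asymp1$ and $\nu^2\asymp1/h=o(1/d)$.

\emph{Average degree.} Take $\tau=\bar d$. Then $\hat\tau_{\rm av}=n^{-1}\sum_i\hat d_i$ is admissible, and $\kappa\le6$ by \eqref{basic} below.

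Next define $n\times n$ matrices by
\[
F_{ij}=\frac{Vp_j}{d_id_j}A_{ij},\qquad S_{ij}=B_{g_ig_j}p_j,\qquad N=F-S,
\]
and put $M_0=\diag(p)S$ and $E=\diag(p)N$.

\begin{lem}\label{form}
$L$ is a positive multiple of $M=J(M_0+E)J$. With $Y=J\hat U$, the row $\hat X_i$ is a positive multiple of $x_i=F_iY=S_iY+N_iY$.
\end{lem}
The row $S_i$ depends only on $g_i$. Let $\Delta=\min_{g_i\ne g_j}\|S_i^*-S_j^*\|$, which is the least distance between cluster centers in the Ideal ISC of \cite{ISC}. In the symmetric model put $q_j=\sigma_jp_j$. Then $p'q=0$, $S_i=p'+\eps\sigma_iq'$, $M_0=pp'+\eps qq'$ and $\Delta\asymp\eps$.

\subsection{Characterization of the extra eigenvector}
The first lemma bounds the noise. Write $w_Q=\max_{j\in Q}w_j$.

\begin{lem}\label{norms}
For deterministic sets $R,Q$ and $x\ge\log n$, each of the following holds with probability at least $1-e^{-3x}$:
\[
\|N_{RQ}\|^2\le C\Big(\frac{n+|R|w_Q}{\dm}+\frac{nx}{\dm^2}\Big),\qquad \|E_{QQ}\|^2\le C\gamma(w_Q+\gamma x).
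\]
In particular, whp $\|N_{\cdot Q}\|^2\le Cn(1+w_Q)/\dm$ and $\|E\|\le C\nu$.
\end{lem}

The next lemma shows that three eigenvectors cannot all avoid the nodes of largest degree, however few these are. Let $\zeta_l$ be the eigenvalue of $M$ belonging to $\hat\eta_l$, and let $a=p'Y$.

\begin{lem}\label{hub}
In the symmetric model let $r\ge3$, $\kappa\to\infty$, $\nu\to0$ and $\eps\to0$. Then whp, uniformly over admissible $\hat\tau$:
\begin{itemize}
\item[(i)] $c\le|a_1|\le C$, and $a_l=o(1)$ for $l\ge2$;
\item[(ii)] $|\zeta_3|\ge c\nu$;
\item[(iii)] $\sum_{j:\,w_j>c\kappa}Y_{jl}^2\ge c$ for some $l\in\{2,3\}$.
\end{itemize}
\end{lem}

In a sparse network an eigenvector sitting on one hub would move too few rows to matter. In the three-level model the hubs are densely connected to each other, and this spreads the eigenvector over them.

\begin{lem}\label{spread}
In the three-level model let $r\ge3$, $\eps\to0$ and $\tau=\dM$, and fix $\delta_0>0$. Then whp, for every $\hat\tau_\delta$ with $\delta\ge\delta_0$ and for the index $l$ of Lemma \ref{hub}, at least $ch$ hubs $j$ have $|Y_{jl}|\ge c/\sqrt h$.
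\end{lem}

\subsection{Upper bound on the error rate}
\begin{thm}\label{upper}
Assume (a)--(c).
\begin{itemize}
\item[(i)] If $\Delta>0$, then whp, for all admissible $\hat\tau$,
\[
\Err(r,\hat\tau)\le\frac C{\Delta^2}\min\Big\{\frac{\kappa}{\dm},\ \Big(\frac{\mu\bar d}{\dm^2}\Big)^{1/3}+\nu^2\Big\}.
\]
\item[(ii)] In the symmetric model with $\tau=\dM$ and fixed $\delta>0$,
\[
\Err(2,\hat\tau_\delta)=O_P\Big(\frac1{\eps^2}\Big\{\frac{\mu}{\dm}+\nu^2\Big\}\Big).
\]
\end{itemize}
\end{thm}
Part (i) needs no condition on the $K$-th eigenvalue. To compare it with Theorem 1 of \cite{ISC}, take the symmetric model and let $\tau$ be their regularizer. The population eigenvalues are $\lambda$ and $\eps\lambda$, and the shortest population row has squared length at most $2\lambda\dm^2/\{V(\dm+\tau)\}$. Since $\kappa\le1/\lambda$, their bound is at least $c\kappa^3\bar d\log n/(\eps^2\dm^2)$. Ours is smaller by a factor of order at least $\kappa^2(\bar d/\dm)\log n$.

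Part (ii) is a benchmark of a familiar type, and the moment ratio $\mu$ already appears in the analysis of SCORE \citep{SCORE,SCOREp}. The first term of (i) has the maximum $\kappa$ where (ii) has the average $\mu$. We now show that this difference is real.

\subsection{Lower bounds on the error rate}
\begin{thm}\label{cube}
Consider the three-level model, and fix $r\ge3$ and $\delta,\delta_0>0$. The following limits hold in probability.
\begin{itemize}
\item[(i)] If $d\eps^2\to\infty$, then $\Err(2,\hat\tau_\delta)\to0$ and $\Err(r,\hat\tau_{\rm av})\to0$.
\item[(ii)] If $d\eps^6\to\infty$, then $\Err(r,\hat\tau_\delta)\to0$.
\item[(iii)] If $d\eps^6\to0$, then $\inf_{\delta'\ge\delta_0}\Err(r,\hat\tau_{\delta'})\to1/2$.
\end{itemize}
\end{thm}
We make three comments.

1) A fringe node carries $O(d\eps^2)$ Kullback--Leibler information about its label, so the condition in (i) is the usual information-theoretic requirement; compare \cite{Gao}. On this model the extra eigenvector and the midrange regularizer are each harmless alone. Together they cube the required degree.

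2) The exponent is the worst possible among symmetric models with $\bar d\asymp\dm$, $\mu=O(1)$ and $\nu^2=O(1/\dm)$, where $\tau=\dM$. For all such models, Theorem \ref{upper} shows that two eigenvectors are consistent when $\dm\eps^2\to\infty$, and that ISC is consistent when $\dm\eps^6\to\infty$.

3) For $d\eps^2\ge1$ and fixed $\delta$, the model satisfies both hypotheses of Lemma 5 of \cite{ISC}, because $\nu^2\log n=o(\eps^2)$. Those hypotheses therefore do not imply that ISC beats a random guess. This does not contradict their theorem, whose bound exceeds one in case (iii).

For denser networks no special construction is needed.

\begin{thm}\label{dense}
In the symmetric model assume (a) and fix $r\ge3$. Suppose that $\dm\ge\sqrt n\log^2n$, that at least $n/\beta$ nodes have $d_i\le\beta\dm$, and that $\kappa\ge\log^4n$. Then in probability, uniformly over admissible $\hat\tau$,
\[
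\Err(r,\hat\tau)\to
\begin{cases}
0&\text{if }\ \eps^2\dm/\kappa\to\infty,\\
1/2&\text{if }\ \eps^2\dm\log n/\kappa\to0 .
\end{cases}
\]
\end{thm}
By \eqref{mid}, the threshold of ISC in this class is $\eps^2\approx\dM/(\tilde d\,\dm)$. When $\tilde d$ is well above $\dm$, this excludes the weak signal networks for which ISC was designed.

\begin{cor}\label{weak}
Under the assumptions of Theorem \ref{dense} with $\tau=\dM$, suppose that $\tilde d/(\dm\log n)\to\infty$. Then for every sequence $\eps$ and all fixed $\delta,t>0$,
\[
\Pr\big\{1-|\hat\lambda_3/\hat\lambda_2|\le0.1\ \text{ and }\ \Err(3,\hat\tau_\delta)\le1/2-t\big\}\to0 .
\]
\end{cor}

\section{Examples}\label{examples}
\textbf{Example 1} (two hubs). In the symmetric model give half of the pairs degree $n^{0.55}$, one pair degree $n^{0.84}$, and the other pairs degree $n^{0.7}$. By \eqref{mid}, $\kappa\asymp n^{0.14}$, $\mu\asymp1$ and $\nu^2\asymp n^{-0.56}$. Two eigenvectors are consistent when $\eps^2\gg n^{-0.55}$. The error of ISC tends to $1/2$ when $\eps^2\ll n^{-0.41}/\log n$. Thus two nodes suffice to cause a polynomial loss.

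\textbf{Example 2} (power law). Fix $2<\alpha<3$, and for even $i$ let
\[
d_{i-1}=d_i=n^{2/3}\min\{(n/i)^{1/(\alpha-1)},\,n^{1/7}\}.
\]
Then $\tilde d\asymp n^{2/3+(3-\alpha)/7}$ and $\kappa\asymp n^{(\alpha-2)/7}$. The threshold of ISC is $\eps^2=n^{-2/3+(\alpha-2)/7}$ within a factor $\log n$, and Corollary \ref{weak} applies. With $\hat\tau_{\rm av}$, the condition $\eps^2\gg n^{-2/3}$ suffices. Here $\mu\asymp\kappa$, so our bounds show a gain from changing the regularizer but none from dropping the extra eigenvector.

\section{Discussion}\label{discussion}
Eigenvalue weights do not make a spare eigenvector safe. With the midrange regularizer it can cube the degree needed for consistency, and no larger $\delta$ repairs this. On the question of \cite{ISC} about the regularizer, our results favor the average degree, which gives error $O(1/(\Delta^2\dm))$ under (a)--(c) for every fixed $r\ge K$. The conditional rule of SCORE+ would also decline the extra eigenvector in the three-level model, because $\hat\lambda_3/\hat\lambda_2\to0$ there when $d\eps^2\ge1$.

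The results are asymptotic and concern DCSBM. They do not dispute the reported accuracy of ISC on Simmons and Caltech. The lower bounds are for the global k-means optimum, and we do not know their analogues for local optima or for clustering rules that discard outliers. It is also open whether the logarithm in Theorem \ref{dense} is needed, and what the threshold is for a general sparse degree sequence.

\appendix
\section{Proofs}
\subsection{Tools, and proofs of Lemmas \ref{form} and \ref{norms}}
We use three published inequalities.

(T1) \citep[Corollary 3.12 and Remark 3.13]{BvH}. Let $Z$ be a matrix with at most $n$ rows and columns and with independent centered entries bounded by $b$. Suppose that the variances in each row and each column sum to at most $s^2$. Then for $x\ge\log n$, $\|Z\|^2\le C(s^2+b^2x)$ with probability at least $1-e^{-3x}$. By treating the two triangles and the diagonal separately, the same holds if the entries $(i,j)$ and $(j,i)$ are dependent and the diagonal is merely bounded by $b$.

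(T2) \citep{Tal}. Let $\phi\ge0$ be a convex $b$-Lipschitz function of independent variables, each confined to an interval of length one. Then $\Pr\{|\phi-(\EE\phi^2)^{1/2}|>bt\}\le Ce^{-ct^2}$.

(T3) \citep[Theorem 1.4]{Tropp}. Let $Z_i$ be independent centered symmetric matrices of order at most $n$, with $\lambda_{\max}(Z_i)\le b$ and $\|\sum\EE Z_i^2\|\le s^2$. Then $\Pr\{\lambda_{\max}(\sum Z_i)\ge t\}\le n\exp\{-t^2/(2s^2+2bt/3)\}$.

\smallskip
We also use the elementary inequality
\begin{equation}\label{normalize}
\|x^*-y^*\|\le2\|x-y\|/\|y\|.
\end{equation}
Nodes with $d_j\ge\bar d/2$ hold at least half of $V$, so $\lambda\ge\bar d/(2\bar d+4\tau)$. With (a) and the definitions, this gives
\begin{equation}\label{basic}
1\le\mu\le\kappa\le\frac1\lambda\le2+\frac{4\tau}{\bar d},\qquad \frac{w_j}{d_j}\le\gamma\le\frac C{\bar d},\qquad \sum_jw_j=(1-\lambda)\gamma V\le Cn .
\end{equation}

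\begin{proof}[Proof of Lemma \ref{form}]
Since $p_i^2=d_i^2/\{V\lambda(d_i+\tau)\}$, we have $p_iF_{ij}=\lambda^{-1}A_{ij}\{(d_i+\tau)(d_j+\tau)\}^{-1/2}$. Hence $M=(s/\lambda)L$, and $\hat X=L\hat U=(\lambda/s)J\diag(p)FY$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{norms}]
For $i\ne j$,
\begin{equation}\label{variances}
\Var N_{ij}=\frac{w_j}{d_i}B_{g_ig_j}(1-\Omega_{ij}),\qquad \Var E_{ij}=\frac{w_iw_j}{V}B_{g_ig_j}(1-\Omega_{ij}).
\end{equation}
For all $i,j$,
\begin{equation}\label{entries}
N_{ij}^2\le\frac{Vw_j}{d_i^2d_j}\le\frac{Cn}{\dm^2},\qquad E_{ij}^2\le\frac{w_iw_j}{d_id_j}\le\gamma^2 .
\end{equation}
By \eqref{basic}, the variance sums of $N_{RQ}$ are at most $Cn/\dm$ along rows and $C|R|w_Q/\dm$ along columns. Those of $E_{QQ}$ are at most $C\gamma w_Q$. Apply (T1).
\end{proof}

\subsection{Proof of Lemma \ref{hub}}
(i) We have $\|M-Jpp'J\|=O(\eps+\nu)=o(1)$. By Weyl's inequality, $|\zeta_1|=\|Jp\|^2+o(1)$ and $\zeta_l=o(1)$ for $l\ge2$. The claim follows from $\|\zeta_l\hat\eta_l-a_lJp\|=o(1)$.

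(ii) By \eqref{basic}, $\lambda\to0$ and $\kappa\le\gamma\dM=o(\gamma V)$. For deterministic unit vectors $u,v$, the variable $u'Ev$ has variance $O(\kappa^2/V)=o(\nu^2)$, and its mean is at most $\gamma=o(\nu)$ in magnitude. Thus
\begin{equation}\label{bilinear}
u'Ev=o_P(\nu).
\end{equation}
Let $j$ be a node of degree $\dM$, and $e_j$ its coordinate vector. The sum $\sum_{i\ne j}E_{ij}^2$ has independent terms bounded by $\nu^2/\dM$. Its mean is at least $c\kappa(\sum_iw_i-\kappa)/V\ge c\nu^2$. By Chebyshev's inequality, $\|Ee_j\|\ge c\nu$ whp.

Let $z$ be the normalized projection of $e_j$ onto $\{p,q\}^\perp$. Since $p_j^2=q_j^2\le\gamma\dM^2/V\to0$, we have $\|z-e_j\|\to0$, and so $\|Ez\|\ge c\nu$. Let $v$ be the normalized projection of $Ez$ onto $\{p,q,z\}^\perp$. By \eqref{bilinear}, whp $t:=v'Ez\ge c\nu$, and the compression of $M_0+E$ to the orthonormal vectors $p,z,v$ is
\[
\begin{pmatrix}1+O(\nu)&O(\nu)&O(\nu)\\O(\nu)&o(\nu)&t\\O(\nu)&t&O(\nu)\end{pmatrix}.
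\]
Its determinant is $-t^2+o(\nu^2)$. Its two largest singular values are at most $2$ and $C\nu$, so the third is at least $c\nu$. The same lower bound holds for the third singular value of $M_0+E$, and, up to a factor $\beta^2$, for that of $M$.

(iii) Choose a unit vector $u$ in the span of $\hat\eta_2,\hat\eta_3$ with $q'Ju=0$. Then
\[
Mu=(p'Ju)Jp+JEJu .
\]
Taking the inner product with $\hat\eta_1$ and using (i) gives $p'Ju=O(\nu)$. The unit vector $\tilde u=Mu/\|Mu\|$ lies in the same span, so $p'J\tilde u=o(1)$ by (i). Let $Q=\{j:w_j\le\alpha\kappa\}$ for a fixed $\alpha>0$. Lemma \ref{norms} gives $\|E_{QQ}\|\le C\nu(\sqrt\alpha+o(1))$. Therefore, by (ii),
\begin{align*}
c\nu\le\tilde u'Mu&=o(\nu)+(J\tilde u)'E(Ju)\\
&\le C\nu\big(\sqrt\alpha+o(1)+\|(Ju)_{Q^c}\|+\|(J\tilde u)_{Q^c}\|\big).
\end{align*}
For small $\alpha$, one of the last two norms is at least $c$. Both $Ju$ and $J\tilde u$ are combinations of columns 2 and 3 of $Y$ with coefficients of magnitude at most one. This proves (iii). \qed

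\subsection{Proof of Lemma \ref{spread}}
Let $H$ be the set of hubs, $Q=H^c$ and $W=A-\Omega$. By (T1), whp
\[
\|W\|\le C\sqrt D,\qquad \|W_{QQ}\|\le C\sqrt{D/m},\qquad \|W_{HH}\|\le C\sqrt h .
\]
We reduce the eigenvalue equation to $H$, and then use the net argument for compressible vectors of \cite{RV} and \cite{Ver}.

\emph{Step 1: an equation with deterministic coefficients.} Let $v$ be the unit vector with $v_j$ proportional to $(\hat d_j+\hat\tau)^{-1/2}\hat\eta_l(j)$. Since $\hat\tau\ge cD$, we have $|v_j|\asymp|Y_{jl}|$. Since $w_Q\le C$, Lemma \ref{hub} gives $\|v_H\|\ge c_0$ for a constant $c_0>0$. With $\omega=\Omega v$ and $z=\hat\lambda_l\hat\tau$,
\[
Wv+\omega=\hat Zv,\qquad \hat Z=zI+\hat\lambda_l\diag(\hat d_j).
\]
The diagonal entries of $\hat Z$ share a sign and have magnitude of order $|z|$. They equal $\zeta_l\lambda(d_j+\tau)/J_{jj}^2$, so Lemma \ref{hub}(ii) gives $|z|\ge c\nu/\gamma\ge c\sqrt D$.

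The vector $\omega$ lies in the plane $\mathcal G$ spanned by $(d_j)_j$ and $(d_j\sigma_j)_j$. By \eqref{sums}, $\|\omega_H\|\le C\|\omega\|/\sqrt m$. The equation gives $\|\omega\|\le C(|z|+\sqrt D)$, and its rows in $H$ give $c|z|\le C\sqrt D+\|\omega_H\|$. Hence $|z|\asymp\sqrt D$, $\|\omega\|\le C\sqrt D$ and $|\hat\lambda_l|\le C/\sqrt D$.

Replace $\hat d_j$ by $d_j$ using \eqref{degrees}. Round $z$, $D\hat\lambda_l$ and the two coordinates of $\omega$ in an orthonormal basis of $\mathcal G$ to integers. We obtain
\begin{equation}\label{rounded}
\|(W-Z)v+\omega\|\le C\sqrt{\log n}
\end{equation}
for one of at most $CD^2$ deterministic pairs $(Z,\omega)$. In each pair, $\omega\in\mathcal G$ has norm at most $C\sqrt D$, and $Z$ is diagonal with entries of one sign and of order $\sqrt D$. The entry $Z_{jj}$ depends only on $d_j$; call its value on the hubs $z_H$. Since $h\ge n^{7/24}$, events of probability $e^{-ch}$ can be excluded for all pairs at once.

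\emph{Step 2: elimination of $Q$.} Fix a pair and condition on $W_{QQ}$. The matrix $G=(Z_{QQ}-W_{QQ})^{-1}$ is definite, and $\|G\|\le C/\sqrt D$. Put $\Sigma=W_{HQ}GW_{QH}$ and $f=W_{HQ}G\omega_Q$. Solving the rows $Q$ of \eqref{rounded} for $v_Q$ gives
\begin{equation}\label{reduced}
\|(W_{HH}+\Sigma-z_HI)v_H+f+\omega_H\|\le C\sqrt{\log n}.
\end{equation}
Both $\Sigma$ and $f$ are independent of $W_{HH}$.

For a unit vector $x\in\mathbb R^H$, the quantity $\phi=|x'\Sigma x|^{1/2}$ is a convex $CD^{-1/4}$-Lipschitz function of $W_{QH}$, and $\EE\phi^2\le\|G\|D\le C\sqrt D$. Apply (T2) with $t=C\sqrt h$, and use $h\le D$. With probability at least $1-e^{-4h}$ we get $|x'(\Sigma-\EE\Sigma)x|\le C\sqrt h$. A $1/4$-net of the sphere with $9^h$ points gives $\|\Sigma-\EE\Sigma\|\le C\sqrt h$ outside an event of probability $e^{-h}$. Since $\|G\omega_Q\|\le C$, (T2) likewise gives $\|f\|\le C\sqrt h$.

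The conditional mean $\EE\Sigma$ is diagonal, with entries $\sum_{j\in Q}G_{jj}\Var A_{ij}$. Dropping the subscripts $QQ$, the identity $G=Z^{-1}+Z^{-1}WZ^{-1}+Z^{-1}WGWZ^{-1}$ yields
\[
|G_{jj}-1/Z_{jj}|\le C/D+C/(m\sqrt D).
\]
Moreover $\sum_j\Var A_{ij}\le D$ and $\sqrt D/m\le\sqrt h$. By the pairing of the nodes, $\sum_{j\in Q}\Var(A_{ij})/Z_{jj}$ is the same for all hubs $i$. So there is a scalar $s_0$ with
\begin{equation}\label{scalar}
\|\Sigma-z_HI-s_0I\|\le C\sqrt h .
\end{equation}

\emph{Step 3: $v_H$ is not close to a sparse vector.} Let $\alpha>0$ be small; no constant below depends on it. Suppose that fewer than $\alpha h$ hubs have $|v_j|\ge\alpha/\sqrt h$. Then $v_H$ is within $\alpha$ of a vector in the unit ball with at most $\alpha h$ nonzero entries. Its projection onto the span of $\mathbf 1_H$ and $\sigma_H$ therefore has norm at most $\alpha+\sqrt{2\alpha}\le c_0/2$. This span contains $\omega_H$. Projecting \eqref{reduced} onto its orthogonal complement and using \eqref{scalar} gives $|s_0|\le C\sqrt h$. Hence $\|W_{HH}+\Sigma-z_HI\|\le C\sqrt h$.

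The sparse vectors just described have an $\alpha$-net, made of such vectors, with at most $(9/\alpha^2)^{\alpha h}$ points. For large $n$, some point $x$ of the net satisfies $\|x\|\ge c_0/2$ and
\begin{equation}\label{small}
\|W_{HH}x+b\|\le C\alpha\sqrt h,\qquad b=(\Sigma-z_HI)x+f+\omega_H .
\end{equation}
Fix such an $x$, and condition on everything except $W_{HH}$. For the at least $h/2$ hubs $i$ outside the support of $x$, the variables $(W_{HH}x+b)_i$ are independent. Edge probabilities between hubs lie in $[1/13,1/2]$. So these variables have second moment at least $c(\|x\|^2+b_i^2)$ and fourth moment at most $C(\|x\|^2+b_i^2)^2$. By the Paley--Zygmund inequality, each exceeds $c$ in magnitude with probability at least $c$. By Chernoff's bound, there is a constant $c_1>0$ with
\[
\Pr\{\|W_{HH}x+b\|\le c_1\sqrt h\}\le e^{-c_1h}.
\]
Choose $\alpha$ with $C\alpha<c_1$ and $\alpha\log(9/\alpha^2)<c_1/2$. A union bound over the net and the pairs $(Z,\omega)$ excludes \eqref{small} whp. None of the excluded events depends on $\delta$. \qed

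\subsection{Proof of Theorem \ref{upper}}
We compare normalized rows of a low-rank approximation with their population values, an idea used by \cite{Gao}. Let $\Pi=\hat U\hat U'$. Since $M_0$ has rank at most $K\le r$, Weyl's inequality gives $\|M(I-\Pi)\|\le C\nu$. Hence $\|JM_0J(I-\Pi)\|\le C\nu$. For $g_i=k$ write $s_k=S_iJ$, so that row $i$ of $JM_0J$ is $J_{ii}p_is_k$. Assumption (c) gives $\|s_k(I-\Pi)\|\le C\nu$, and (b) gives $\|s_k\|\ge c$.

The points $z_i=\hat X_i^*\hat U'=(F_iJ\Pi)^*$ are an isometric copy of the rows of $\hat X^*$. By \eqref{normalize},
\[
\|z_i-s_{g_i}^*\|^2\le C\{\nu^2+\min(1,\|N_iY\|^2)\}.
\]
Applying \eqref{normalize} to the vectors $s_k^*J^{-1}$ shows that the $s_k^*$ are at least $\Delta_1=\Delta/(2\beta^2)$ apart.

The next step is the k-means argument of \citet[Lemma 5.3]{LR}. Let $\hat c_i$ be the fitted center of $z_i$, and let $e=\sum_i\|z_i-s_{g_i}^*\|^2$. By optimality, $\sum_i\|\hat c_i-s_{g_i}^*\|^2\le4e$. So all but $16e/\Delta_1^2$ nodes have $\|\hat c_i-s_{g_i}^*\|<\Delta_1/2$. Two such nodes from different communities lie in different clusters. If $16e/\Delta_1^2<n/\beta$, every community contains such a node, and as there are only $K$ clusters, all such nodes are classified correctly. Otherwise we use $\Err\le1$. In both cases,
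\begin{equation}\label{master}
\Err\le\frac C{\Delta^2}\Big\{\nu^2+\frac1n\sum_i\min(1,\|N_iY\|^2)\Big\}.
\end{equation}

(i) We have $\|NY\|_F^2\le C\|N\|^2\le Cn\kappa/\dm$ and $\nu^2\le C\kappa/\dm$. This gives the first term of the minimum.

For the second, put $t=(\mu\bar d\dm)^{1/3}$, $\psi=t/\dm$ and $H=\{j:w_j>t\}$. We may assume $\psi\le1$. By \eqref{degrees} and Markov's inequality, at most $2V\sum_{j\in H}\pi_j\le2V\mu/t^2=2n\psi$ nodes have a neighbor in $H$. Any other node $i$ has $N_{iH}=-S_{iH}$, and
\[
\|S_{iH}\|^2\le C\sum_{j\in H}\pi_jw_j\le C\mu/t\le C\psi^2 .
\]
Finally $\|N_{\cdot H^c}\|^2\le Cn\psi$ by Lemma \ref{norms}. So the sum in \eqref{master} is at most $Cn\psi$.

(ii) We may take $\tau=\delta(\dM+\dm)/2$, which changes $\mu$ and $\nu$ by bounded factors. With $s=1$, \eqref{degrees} and \eqref{basic} give
\[
\|J^2-I\|^2\le C\log n/\dM\le C/\kappa .
\]
Let $U=[p,q]$. Since $\sum_jw_jp_j^2=\mu$, \eqref{variances} and \eqref{entries} give $\EE\|EU\|_F^2\le C\gamma\mu$ and $\EE\|NU\|_F^2\le Cn\mu/\dm$. With Lemma \ref{norms} it follows that
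\[
\|EJ^2U\|^2=O_P(\gamma\mu),\qquad \|NJ^2U\|^2=O_P(n\mu/\dm).
\]
We may assume that $\nu/\eps$ is below a small constant, since otherwise the claim is trivial. Let $\tilde U=JU(U'J^2U)^{-1/2}$. Then $JM_0J\tilde U=\tilde U\Lambda$ with $\|\Lambda^{-1}\|\le C/\eps$, and
\[
(I-\Pi)\tilde U\Lambda=M(I-\Pi)\tilde U-(I-\Pi)JEJ\tilde U .
\]
The first term on the right has norm at most $C\nu\|(I-\Pi)\tilde U\|$. Therefore $\|(I-\Pi)\tilde U\|\le C\|EJ^2U\|/\eps$. Both subspaces have dimension two, so $\|(I-\tilde U\tilde U')\hat U\|$ obeys the same bound. Hence
\[
\|NY\|_F^2\le C\|NJ^2U\|^2+C\|N\|^2\|EJ^2U\|^2/\eps^2=O_P\Big(\frac{n\mu}{\dm}\Big(1+\frac{\nu^2}{\eps^2}\Big)\Big).
\]
Insert this in \eqref{master}. \qed

\subsection{Proof of Theorem \ref{cube}}
Parts (i) and (ii) follow from Theorem \ref{upper}, \eqref{sums} and \eqref{mid}. For (iii), let $\bar X_R$ be the mean of the rows of $\hat X^*$ in a set $R$, and let $\bar X$ be the overall mean. A partition $(R,R^c)$ minimizes the k-means cost exactly when it maximizes the gain
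\begin{equation}\label{gain}
\Gamma(R)=\frac{|R||R^c|}{n}\|\bar X_R-\bar X_{R^c}\|^2\ \ge\ |R|\,\|\bar X_R-\bar X\|^2 .
\end{equation}
Let $H$ be the set of hubs and $\psi=d^{-1/3}$. Then $hD\asymp n\psi$, and $\eps^2=o(\psi)$ by hypothesis. Write
\[
x_i=a+F_{iH}Y_H+e_i,\qquad e_i=\eps\sigma_iq'Y-S_{iH}Y_H+N_{iH^c}Y_{H^c}.
\]
Since $\|p_H\|^2\le C/m$ and $w_{H^c}\le C$, Lemma \ref{norms} gives
\begin{equation}\label{residual}
\sum_i\|e_i\|^2\le Cn(\eps^2+1/m+1/d)=o(n\psi).
\end{equation}
At most $2hD$ nodes have $F_{iH}\ne0$. By \eqref{normalize}, Lemma \ref{hub}(i) and the Cauchy--Schwarz inequality,
\[
\Psi:=\sum_i\|\hat X_i^*-a^*\|\le Cn\psi+o(n\sqrt\psi)=o(n\sqrt\psi).
\]
In particular $\bar X=a^*+o(1)$.

\emph{A partition with large gain.} We have $\|Y\|_F\le C$. By Lemma \ref{spread} and Markov's inequality, after changing the sign of $\hat\eta_l$ if necessary, there is a set $H_1$ of at least $ch$ hubs with $Y_{jl}\ge c/\sqrt h$ and $\|Y_j\|\le C/\sqrt h$.

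Call a fringe node \emph{private} to a hub $j$ if $j$ is its only neighbor in $H$. A fringe node has $O(\psi)$ expected neighbors in $H$, and the fringe holds a fraction $2/3+o(1)$ of $V$. So the number of nodes private to $j$ is a sum of independent indicators with mean $(2/3+o(1))D$. By Chernoff's bound, whp every hub has at least $D/2$ private nodes. If $i$ is private to $j$, then
\[
F_{iH}Y_H=F_{ij}Y_j,\qquad F_{ij}^2=\frac{V\kappa}{d^2D}\asymp\frac{Dm}{d^2}\asymp h .
\]
Let $R$ be the set of nodes private to a hub of $H_1$ for which $\|e_i\|$ is below a small constant. By \eqref{residual}, $|R|\ge cn\psi$. For $i\in R$ we have $x_{il}\ge c$ and $\|x_i\|\le C$, because $a_l=o(1)$. Thus $\hat X^*_{il}\ge c$ on $R$, while $\bar X_l=o(1)$. By \eqref{gain}, $\Gamma(R)\ge cn\psi$.

\emph{Partitions with large gain are unbalanced.} Let the smaller cluster of an optimal partition have $s$ nodes. The two cluster means differ by at most $\Psi/s$, so the gain is at most $\Psi^2/s$. Hence $s\le\Psi^2/(cn\psi)=o(n)$. Each community has $n/2$ nodes, so $1/2\ge\Err\ge1/2-s/n$. All estimates are uniform over $\delta'\ge\delta_0$. \qed

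\subsection{Proofs of Theorem \ref{dense} and Corollary \ref{weak}}
The first limit follows from Theorem \ref{upper}. For the second, put $\ell=\log n$ and $T=\kappa/\dm$, so that $\eps^2=o(T/\ell)$. By \eqref{basic}, $\kappa\le C\dM/\bar d\le Cn^{1/4}$. Hence $T\le Cn^{-1/4}$ and $\nu^2\le CT$, and Lemma \ref{hub} applies. Note also that $n/\dm\le nT/\ell^4$. Let $H=\{j:w_j>\kappa/\ell^2\}$. By \eqref{basic} and Lemma \ref{norms},
\begin{equation}\label{split}
|H|\le Cn/\ell^2,\qquad \|N\|^2\le CnT,\qquad \|N_{\cdot H^c}\|^2\le CnT/\ell^2 .
\end{equation}

\emph{Step 1: linearizing the row normalization.} Apply Lemma \ref{norms} with $x=|R|\ell$, and take a union bound over $R$. Whp every nonempty $R$ satisfies
\[
\|N_{R\cdot}\|^2\le C(n/\dm+|R|/\ell^3).
\]
Let $\xi_i=\|N_iY\|$, and take $R=\{i:\xi_i>1/\ell\}$. Since $|R|\le\ell^2\sum_R\xi_i^2$, we get $\sum_R\xi_i^2\le Cn/\dm+(C/\ell)\sum_R\xi_i^2$. Thus $\sum_R\xi_i^2\le Cn/\dm$.

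Put $\Xi=\{I-(a^*)'a^*\}/\|a\|$. For every row vector $e$,
\[
\|(a+e)^*-a^*-e\Xi\|\le C\min(\|e\|^2,\|e\|).
\]
Apply this to $x_i=a+\eps\sigma_iq'Y+N_iY$. It gives
\begin{equation}\label{linear}
\hat X^*=\mathbf 1a^*+NY\Xi+\rho,\qquad \|\rho\|_F^2\le C\Big(n\eps^2+\frac{nT}{\ell^2}+\frac n{\dm}\Big)=o(nT/\ell).
\end{equation}

\emph{Step 2: the optimal gain is at least $cnT/\ell$.} The rows $u_i=N_{iH}$ with $i\notin H$ are independent and have independent centered entries. The matrix $\sum_i\EE u_i'u_i$ is diagonal. Its $j$-th entry is at least $cnw_j/\dm$, by \eqref{variances} and because $n/\beta-|H|$ of these rows have $d_i\le\beta\dm$.

Let $Z_i=\EE u_i'u_i-u_i'u_i$. Then $\lambda_{\max}(Z_i)\le CT$ and $\EE Z_i^2\preceq\EE\|u_i\|^2u_i'u_i$. The last matrix is diagonal, with entries at most $CTn/\dm$ by \eqref{variances} and \eqref{entries}. By (T3), $\lambda_{\max}(\sum_iZ_i)\le nT/\ell$ outside an event of probability $ne^{-c\kappa/\ell^2}\to0$. So whp, for all $y$,
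\[
\|N_{H^cH}\,y_H\|^2\ge\frac{cn}{\dm}\sum_{j\in H}w_jy_j^2-\frac{nT}{\ell}\|y\|^2 .
\]
Take for $y$ column $l$ of $Y\Xi$, with $l$ from Lemma \ref{hub}. It differs by $o(1)$ from column $l$ of $Y/\|a\|$, so $\sum_{j\in H}w_jy_j^2\ge c\kappa$. With \eqref{split} this gives $\|Ny\|^2\ge cnT$. Also $\EE\|\mathbf 1'N\|^2\le Cn^2/\dm$, so $(\mathbf 1'Ny)^2/n=o(nT)$ whp.

Let $v$ be column $l$ of $\hat X^*$ minus its mean. By \eqref{linear}, $\|v\|^2\ge cnT$. After a change of sign, its positive entries $v_{(1)}\ge v_{(2)}\ge\cdots$ carry at least half of $\|v\|^2$. Let $\Gamma_*$ be the optimal gain. Applying \eqref{gain} to the $s$ largest entries gives $sv_{(s)}^2\le\Gamma_*$. Dividing by $s$ and summing gives $\|v\|^2/2\le(1+\ell)\Gamma_*$, as claimed.

\emph{Step 3: the embedding nearly lies in a subspace that ignores the labels.} By symmetry we may draw the orientation of $\sigma$ on each pair independently and uniformly. Using the same uniform variable for each edge, independent of $\sigma$, couple $A$ with a graph $A^0$ that has edge probabilities $d_id_j/V$. Define $N^0$ from $A^0$ as $N$ is defined from $A$, with $\eps=0$. Then $N^0$ is independent of $\sigma$.

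Given $\sigma$, the off-diagonal entries of $N-N^0$ are centered with variance at most $\eps w_j/d_i$, and all entries obey the first bound in \eqref{entries}. By (T1), whp
\[
\|N-N^0\|^2\le C(\eps nT+n/\dm)=o(nT/\ell).
\]
Let $\mathcal V$ be the span of $\mathbf 1$ and the columns of $N^0_{\cdot H}$. By \eqref{split}, \eqref{linear} and Step 2, the squared distances from the columns of $\hat X^*$ to $\mathcal V$ sum to $o(\Gamma_*)$.

\emph{Step 4: the optimal partition ignores the labels.} Let $(\hat R,\hat R^c)$ be optimal, with cluster means $b_1,b_2$, and put
\[
f_i=\langle\hat X_i^*-(b_1+b_2)/2,\ b_1-b_2\rangle/\|b_1-b_2\|^2 .
\]
Then $f_i\ge0$ on $\hat R$ and $f_i\le0$ on $\hat R^c$. Since $\Gamma_*\le n\|b_1-b_2\|^2$, Step 3 gives $f^0\in\mathcal V$ with $\|f-f^0\|^2=o(n)$.

Few points lie near the boundary. To see this, move the set $I=\{i\in\hat R:f_i\le t\}$ to the other cluster. With the old centers, the cost rises by at most $2t|I|\|b_1-b_2\|^2$. Recomputing the second center lowers it by at least
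\[
\frac1n\Big\|\sum_{i\in I}(\hat X_i^*-b_2)\Big\|^2\ge\frac{|I|^2\|b_1-b_2\|^2}{4n}.
\]
Optimality forces $|I|\le8tn$, and the same holds on the other side. So $\hat R$ differs from $\{i:f_i^0>0\}$ in at most $16tn+\|f-f^0\|^2/t^2$ nodes. This is $o(n)$ if $t\to0$ slowly.

The sets $\{i:v_i>0\}$ with $v\in\mathcal V$ form a class of VC dimension at most $\dim\mathcal V$. By Sauer's lemma there are at most $(n+1)^{\dim\mathcal V}=e^{O(n/\ell)}$ of them, and they do not depend on $\sigma$. By Hoeffding's inequality, whp every such set $R$ has $|\sum_{i\in R}\sigma_i|\le n\ell^{-1/4}$. Hence
\[
\Err=\frac12-\frac1n\Big|\sum_{i\in\hat R}\sigma_i\Big|=\frac12-o(1).
\]
This proves Theorem \ref{dense}. \qed

\begin{proof}[Proof of Corollary \ref{weak}]
Whp $|\zeta_3|\le C\nu$ and $|\zeta_2|\ge c\eps-C\nu$. So there is a constant $C_1$ such that $|\hat\lambda_3/\hat\lambda_2|<0.9$ whp along the indices $n$ with $\eps\ge C_1\nu$. Along the other indices, \eqref{mid} gives $\eps^2\dm\log n/\kappa\le C\dm\log n/\tilde d\to0$, and Theorem \ref{dense} applies.
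\end{proof}

\end{document}
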